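# The Critical Dual Regularization for Constrained Online Kernel Classification Is the Nearest-Neighbor Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic primal-dual method for constrained learning with kernels damps its multiplier $\mu$ through a term $-\delta\eta\mu^2/2$ in the Lagrangian, where $\eta$ is the step-size. We ask how large $\delta$ must be for the method to remain stable on an unending data stream. We answer this for the multi-class Gaussian-kernel classifier under a hinge-risk constraint. As $\eta\to0$, the critical value $\delta_\star$ is exactly the Cover–Hart error of the nearest-neighbor rule, whatever the bandwidth, objective, tolerance, primal regularizer and compression rule. Above $\delta_\star$, the iterates are bounded in mean square. Below it, the multiplier almost surely grows exponentially, at rate $\eta^2(\delta_\star-\delta+o(1))$, although the problem is strongly convex and strictly feasible. Divergence begins only after $\exp(\Theta(\eta^{-2}))$ iterations, and for exponentially long even the undamped method is accurate to $\mathcal O(\eta)$. Confining the iterates to a large ball replaces divergence by exponentially long periods of infeasibility. Any $\delta>2\delta_\star$ preserves $\mathcal O(\eta)$ accuracy forever.**

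## I. Introduction

Koppel, Zhang, Zhu and Başar [1] solve expectation-constrained problems in a reproducing kernel Hilbert space (RKHS) by stochastic primal-dual steps. Each iterate is compressed by kernel orthogonal matching pursuit (KOMP), as in [2]. Constant step-sizes and compression make the method suited to data streams, and its main application is a multi-class support vector machine with a risk constraint.

The multipliers are restrained only by the regularizer $-\delta\eta\|\mu\|^2/2$ of Mahdavi, Jin and Yang [3], who observed that large multipliers produce large primal gradients. Analyses choose $\delta$ to cancel a worst-case bound on those gradients. For one hinge constraint and a Gaussian kernel, the prescriptions of [3], [4] and [1] require $\delta$ to be at least $4$, $8$ and $16$, respectively. The classification experiment in [1] uses $\delta=10^{-4}$.

Other work controls the multipliers differently. A linearized dual update gives $\mathcal O(\sqrt T)$ regret and violation in [5], and interval-regret arguments bound the multipliers over a finite horizon in [6]. Constraint sampling can also bias the equilibria of augmented dynamics [7]. We know of no necessary condition on $\delta$.

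In this work, we ask *how much dual regularization keeps the classifier stable forever.* The answer is a classical statistic of the data:

$$\delta_\star=\mathbb E\Big[1-\sum_i\mathbb P(y=i\mid x)^2\Big].\tag{1}$$

This is the asymptotic error of the nearest-neighbor rule [8].

The reason is a feedback loop. When $\mu$ is large, the primal update is a kernel perceptron with step $s=\eta\mu$. We show that its average hinge loss is approximately $\delta_\star s$. This loss raises the multiplier, while the regularizer subtracts $\delta s$.

Two ingredients are classical. One is the perceptron's energy identity. The other is that slowly growing perceptron weights force moment matching, as in herding [9]. In finite dimensions, the weights are controlled by the perceptron cycling theorem [10]. That theorem does not apply here, and energy could escape into ever higher modes of the RKHS. Our main technical step excludes this with a dilation that is self-adjoint on the Gaussian RKHS and almost preserves the risk.

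Section II states the problem, and Section III recalls the method. Section IV proves the threshold and the accuracy bounds. Section V treats further constraints, and Section VI concludes.

## II. Risk-Constrained Classification with Kernels

Let $(x,y)\in\mathbb R^p\times\{1,\dots,C\}$ be a random pair, with $C\ge2$. Let $\mathcal H$ be the RKHS of $\kappa(x,x')=e^{-|x-x'|^2/2}$. Other bandwidths reduce to this one by rescaling $x$. A classifier is an element of $\mathcal H^C$, whose norm and inner product we write as $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For scores $z\in\mathbb R^C$, the multi-class hinge loss and the perceptron loss are

$$H(z,y)=\max_i\big(\mathbb 1\{i\ne y\}+z_i-z_y\big),\qquad \psi(z,y)=\max_i z_i-z_y .$$

Thus $0\le\psi\le H$. Given a loss $\ell$ and $\lambda>0$, we consider

$$\begin{aligned}f^*=\operatorname*{argmin}_{f\in\mathcal H^C}\ \ &R(f):=\mathbb E\,\ell(f(x),y)+\tfrac\lambda2\|f\|^2\\ \text{s.t.}\ \ &G(f):=\mathbb E\,H(f(x),y)-\gamma\le0 .\end{aligned}\tag{2}$$

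**Example 1.** *The risk constraint of [1]:* In [1, Eq. (23)], a conditional value-at-risk (CVaR) constraint is approximated by moving a minimization inside the expectation. Since $\min_z\{z+(1-\alpha)^{-1}[H-z]_+\}=H$, the resulting constraint on the hinge loss is exactly the one in (2). The softmax smoothing used there only shifts $\gamma$.

### A. The Nearest-Neighbor Error

Write $\pi_i(x)=\mathbb P(y=i\mid x)$, so that $\delta_\star=\mathbb E[1-|\pi(x)|^2]<1$. Let

$$H^*=\inf_{h\in\mathcal H^C}\mathbb E\,H(h(x),y).$$

The space $\mathcal H$ is dense in $L^1$ of every finite measure on $\mathbb R^p$ [11, Thm. 4.63]. We may therefore approximate the indicator vector of the most probable class. Its hinge risk is $2\mathbb E[1-\max_i\pi_i(x)]$, and $|\pi|^2\le\max_i\pi_i$. Hence

$$H^*\le2\delta_\star .\tag{3}$$

## III. The Primal-Dual Method as a Perceptron

Let $(x_t,y_t)_{t\ge0}$ be independent copies of $(x,y)$. Given $z=f_t(x_t)$, let $\hat y_t$ maximize $z_i$, and let $r_t$ maximize $\mathbb 1\{i\ne y_t\}+z_i$. Ties go to the smallest index. With $e_i$ the coordinate vectors, put

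$$a_t=(e_{r_t}-e_{y_t})\kappa(x_t,\cdot),\qquad U_t=\mathbb 1\{r_t\ne y_t\},\qquad H_t=H(f_t(x_t),y_t).$$

Then $a_t$ is a subgradient of the sampled constraint. For every $h\in\mathcal H^C$,

$$\begin{gathered}\|a_t\|^2=2U_t,\qquad H_t=U_t+\langle a_t,f_t\rangle,\\ U_t+\langle a_t,h\rangle\le H(h(x_t),y_t),\qquad\langle a_t,h\rangle\le\psi(h(x_t),y_t).\end{gathered}\tag{4}$$

Call round $t$ a *mistake* if $y_t\ne\hat y_t$. On a mistake, $U_t=1$ and $H_t=1+\psi(f_t(x_t),y_t)$. Otherwise $\psi(f_t(x_t),y_t)=0$.

Starting from $f_0=0$ and $\mu_0=0$, the method of [1] is

$$\begin{aligned}f_t^+&=\mathbf{KOMP}\big((1-\eta\lambda)f_t-\eta\,\ell'(f_t(x_t),y_t)\kappa(x_t,\cdot)-\eta\mu_ta_t,\ \epsilon\big),\\ f_{t+1}&=\min\{1,B/\|f_t^+\|\}\,f_t^+,\\ \mu_{t+1}&=\big[(1-\eta^2\delta)\mu_t+\eta(H_t-\gamma)\big]_+ .\end{aligned}\tag{5}$$

Here $\delta\ge0$, and the compression budget is $\epsilon=P\eta^2$ with $P\ge0$ fixed. The only property of KOMP that we use is that it moves its argument by at most $\epsilon$.

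Algorithm 1 of [1] is the case $B=\infty$. Its analysis assumes bounded iterates and suggests enforcing the bound, which we model by taking $B<\infty$.

In terms of the *effective step* $s_t=\eta\mu_t$, the updates are

$$f_t^+=(1-\eta\lambda)f_t-s_ta_t+d_t,\qquad s_{t+1}=\big[s_t+\eta^2(H_t-\gamma-\delta s_t)\big]_+,\tag{6}$$

where $d_t$ collects the objective step and the compression error.

## IV. Stability Analysis

The following assumptions are in force throughout.

**Assumption 1.** *The loss $\ell(\cdot,y)$ is convex and Lipschitz for every $y$.*

**Assumption 2.** *We have $\gamma<1$, and some $f^\circ\in\mathcal H^C$ satisfies $G(f^\circ)=-\xi<0$.*

**Assumption 3.** *The pair $(x,y)$ has a joint density $\nu_y(x)$, and $q:=\int\min_i\nu_i(x)\,dx>0$. There is a function $b(\varrho)\to1$ as $\varrho\uparrow1$ such that $\varrho^{-p}\nu_i(x/\varrho)\le b(\varrho)\nu_i(x)$ for all $x$, $i$ and $\varrho\in(0,1)$.*

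The condition $\gamma<1$ says that the zero classifier is infeasible, and $q>0$ says that the classes overlap.

Assumption 3 holds whenever each class is a finite Gaussian mixture, as in the data model of [1]. Indeed, a component $\varphi$ with mean $m$ and covariance $\Sigma$ satisfies $x^\top\nabla\log\varphi(x)\le m^\top\Sigma^{-1}m/4$, and one integrates this along rays. By uniform continuity, it also holds for continuous positive densities on a common compact convex set containing the origin.

Let $\mathcal F_t$ be generated by the samples before time $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. Positive constants $K,c$, and those in $\mathcal O(\cdot)$, may change between lines. They never depend on $\eta$, $t$ or $B$. We always take $\eta$ sufficiently small. In particular, $\|d_t\|\le K\eta$.

Put $s_\circ=(1-\gamma)/2$. A *block* starts at a stopping time $t_0$ with $s_{t_0}\ge s_\circ$ and lasts $n$ rounds, where

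$$\vartheta=\max\{\eta,\ s_{t_0}^2/B^2\},\qquad n=\lceil\vartheta^{-5/4}\rceil .$$

We only consider blocks with $\vartheta$ sufficiently small. For $B=\infty$, simply $\vartheta=\eta$. Within a block, set

$$u_t=f_t/s_t,\qquad \psi_t=\psi(u_t(x_t),y_t),\qquad \overline{X}=\frac1n\sum_{t=t_0}^{t_0+n-1}X_t .$$

We first show that $u_t$ is a slightly perturbed perceptron with unit step.

**Lemma 1.** *For all $t$, $\|f_t\|^2\le K(1+s_t)^2/\eta$. Throughout a block, including its endpoint, $s_t/s_{t_0}\in[1/2,2]$ and $\|u_t\|^2\le K/\vartheta$. Moreover,*

$$u_{t+1}=u_t-a_t-\theta_tu_t+\mathcal O(\vartheta),\qquad0\le\theta_t\le K\vartheta,\tag{7}$$

$$\log(s_{t+1}/s_t)=\eta^2\big[(H_t-\gamma)/s_t-\delta+\mathcal O(\vartheta)\big].\tag{8}$$

*Proof:* By (4), $\langle a_t,f_t\rangle\ge-1$. Apply $\|v+d\|^2\le(1+\eta\lambda)\|v\|^2+(1+1/(\eta\lambda))\|d\|^2$ to (6) to get

$$\|f_t^+\|^2\le(1-\eta\lambda)\|f_t\|^2+4(1+s_t)^2.\tag{9}$$

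Since $H_t\ge0$, we also have $1+s_{t+1}\ge(1-K\eta^2)(1+s_t)$. Thus $X_t=\|f_t\|^2/(1+s_t)^2$ satisfies $X_{t+1}\le(1-\eta\lambda/2)X_t+5$, which proves the first claim.

As long as $s_t/s_{t_0}\in[1/2,2]$, this claim and $\|f_t\|\le B$ give $\|u_t\|^2\le K/\vartheta$. Since $H_t\le1+\sqrt2\|f_t\|$, it follows that

$$|s_{t+1}/s_t-1|\le K\eta^2\vartheta^{-1/2}\le K\vartheta^{3/2}.$$

The relative change over $n$ rounds is therefore $\mathcal O(\vartheta^{1/4})$, and both bounds persist through the block by induction. The dual projection is inactive, and expanding the logarithm gives (8).

Finally, write $f_{t+1}=(1-\chi_t)f_t^+$. By (9), $0\le\chi_t\le2(1+s_t)^2/B^2\le K\vartheta$. Dividing by $s_{t+1}$ gives (7), with $1-\theta_t=(1-\chi_t)(1-\eta\lambda)$. ∎

Summing this recursion yields two balance laws, valid on every sample path.

**Lemma 2.** *In a block, for every $h\in\mathcal H^C$ and uniformly over self-adjoint operators $0\le A\le I$,*

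$$\overline{\langle a,h\rangle}=\mathcal O(\vartheta^{1/2})\|h\|,\tag{10}$$

$$\overline{\langle a,Au\rangle}=\tfrac12\overline{\langle a,Aa\rangle}-\overline{\theta\langle u,Au\rangle}+\mathcal O(\vartheta^{1/4}).\tag{11}$$

*In particular,*

$$0\le\overline\psi\le\overline{H/s}\le\overline U+2/s_{t_0}+\mathcal O(\vartheta^{1/4})\le K.\tag{12}$$

*Proof:* By (7), $u_{t+1}-u_t=-a_t+\mathcal O(\vartheta^{1/2})$, which telescopes to (10). Likewise,

$$\langle u_{t+1},Au_{t+1}\rangle-\langle u_t,Au_t\rangle=-2\langle a_t,Au_t\rangle+\langle a_t,Aa_t\rangle-2\theta_t\langle u_t,Au_t\rangle+\mathcal O(\vartheta^{1/2}).$$

The block average of the left side is $\mathcal O(1/(n\vartheta))=\mathcal O(\vartheta^{1/4})$, proving (11). For (12), take $A=I$ and use $H_t/s_t=U_t/s_t+\langle a_t,u_t\rangle$. ∎

The first balance law identifies the frequency of updates.

**Lemma 3.** *For every $\zeta>0$ there are $S,\vartheta_0>0$ such that every block with $s_{t_0}\ge S$ and $\vartheta\le\vartheta_0$ satisfies $|\mathbb E_{t_0}\overline U-\delta_\star|\le\zeta$.*

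*Proof:* The prediction $\hat y_t$ is determined by $\mathcal F_t$ and $x_t$. Whatever its value,

$$\mathbb E\big[\mathbb 1\{y_t\ne\hat y_t\}+\pi_{\hat y_t}(x_t)-\pi_{y_t}(x_t)\,\big|\,\mathcal F_t,x_t\big]=1-|\pi(x_t)|^2.\tag{13}$$

Let $I_t$ indicate that two coordinates of $f_t(x_t)$ differ by at most $1$. If $I_t=0$, then $r_t=\hat y_t$, so the variable in (13) equals $U_t+(e_{r_t}-e_{y_t})^\top\pi(x_t)$. Both variables always lie in $[0,2]$. Replacing $\pi$ by $h\in\mathcal H^C$ and applying (10), we obtain

$$|\mathbb E_{t_0}\overline U-\delta_\star|\le2\,\mathbb E_{t_0}\overline I+\sqrt2\,\mathbb E|h(x)-\pi(x)|+\mathcal O(\vartheta^{1/2})\|h\|.$$

By density, we can fix $h$ so that the middle term is at most $\zeta/3$. It remains to show that near-ties are rare.

Fix classes $i\ne i'$, an integer $k$, and a time $t\ge t_0+k$ in the block. Put

$$\omega_j=(e_i-e_{i'})^\top(e_{r_j}-e_{y_j})\in\{0,\pm1,\pm2\}.$$

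By (7), a near-tie between $i$ and $i'$ at time $t$ implies

$$\Big|(e_i-e_{i'})^\top u_{t-k}(x_t)-\sum_{j=t-k}^{t-1}\omega_j\kappa(x_j,x_t)\Big|\le\upsilon:=2/S+Kk\vartheta^{1/2}.\tag{14}$$

At least one of $i,i'$ differs from $\hat y_j$. If $y_j$ equals such a class, then $\omega_j\ne0$. Hence $\mathbb P(\omega_j\ne0\mid\mathcal F_j)\ge q$, and all $k$ coefficients vanish with probability at most $(1-q)^k$.

Now replace the coefficients in (14) by a fixed nonzero pattern, and choose $j$ with $\omega_j\neq0$. Condition on $\mathcal F_{t-k}$ and on all of $x_{t-k},\dots,x_t$ except $x_j$. This shows that (14) has probability at most

$$F(\upsilon):=\mathbb E_x\sup_{z\in\mathbb R}\mathbb P_{x'}\big(|\kappa(x',x)-z|\le\upsilon\big),$$

where $x'$ is an independent copy of $x$. Spheres have probability zero, so $\kappa(x',x)$ has a nonatomic law for each $x$. By dominated convergence, $F(\upsilon)\to0$ as $\upsilon\to0$.

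A union bound over pairs and patterns gives

$$\mathbb E_{t_0}\overline I\le k/n+C^2\big[(1-q)^k+5^kF(\upsilon)\big].$$

Choose $k$ large, then $S$ large, and then $\vartheta_0$ small. ∎

By (12), the normalized loss is at most about the update frequency. The reverse inequality is harder, because Lemma 1 allows the dissipation $\theta_t\|u_t\|^2$ in (11) to be of order one. We will apply (11) with the following compact operator in place of the identity. Write $\Psi(w)=\mathbb E\,\psi(w(x),y)$.

**Lemma 4.** *Let $\Pi$ be the orthogonal projection of $\mathbb R^C$ onto vectors with zero sum. For $\varrho\in(0,1)$, define*

$$(Aw)(x)=e^{-(1-\varrho^2)|x|^2/2}\,\Pi\,w(\varrho x).$$

*Then $A$ is compact and self-adjoint on $\mathcal H^C$, with $0\le A\le I$, and*

$$\tfrac12\langle a_t,Aa_t\rangle=U_te^{-(1-\varrho)|x_t|^2},\qquad\Psi(Aw)\le b(\varrho)\Psi(w).\tag{15}$$

*For every $\zeta'>0$ there is $K'=K'(\varrho,\zeta')$ such that, for all $w\in\mathcal H^C$,*

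$$\langle w,Aw\rangle\le\zeta'\|w\|^2+K'\|w\|\Psi(w).\tag{16}$$

*Proof:* The functions $\varphi_\beta(x)=x^\beta e^{-|x|^2/2}/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H$, and all elements of $\mathcal H$ are real analytic [12]. The operator $A$ is the tensor product of $\Pi$ with the diagonal map $\varphi_\beta\mapsto\varrho^{|\beta|}\varphi_\beta$. This gives the operator properties.

The identity $\sum_\beta\varrho^{|\beta|}\varphi_\beta(x)^2=e^{-(1-\varrho)|x|^2}$ gives the first part of (15). For the second, note that $\psi$ is nonnegative, positively homogeneous and unchanged by $\Pi$. Therefore

$$\Psi(Aw)\le\sum_i\int\psi(w(\varrho x),i)\,\nu_i(x)\,dx=\sum_i\int\psi(w(x),i)\,\varrho^{-p}\nu_i(x/\varrho)\,dx\le b(\varrho)\Psi(w).$$

If (16) fails, there are unit vectors $w_k$ with $\langle w_k,Aw_k\rangle>\zeta'+k\Psi(w_k)$. In particular, $\Psi(w_k)\to0$. Pass to a subsequence converging weakly, and hence pointwise, to some $w$. Bounded convergence gives $\Psi(w)=0$.

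All coordinates of $w$ thus agree almost everywhere on $\{\min_i\nu_i>0\}$. This set has positive measure, so by analyticity they agree everywhere, and $Aw=0$. Compactness gives $\|Aw_k\|\to0$, a contradiction. ∎

To show later that large multipliers are reached from $\mu_0=0$, we use a second law $\mathbb Q$. Under $\mathbb Q$, from a given time onward, each sample is drawn from the data distribution conditioned on being a mistake. A mistake has conditional $\mathbb P$-probability at least $q$. Hence, over any $N$ rounds,

$$d\mathbb Q/d\mathbb P\le q^{-N}.\tag{17}$$

**Lemma 5.** *For every $\zeta>0$ there is $\vartheta_0>0$ such that, under either $\mathbb P$ or $\mathbb Q$, every block with $\vartheta\le\vartheta_0$ satisfies $\mathbb E_{t_0}\overline\psi\ge\mathbb E_{t_0}\overline U-\zeta$.*

*Proof:* Let $m_t=1$ under $\mathbb P$, and let $m_t=\mathbb P(y_t\ne\hat y_t\mid\mathcal F_t)\in[q,1]$ under $\mathbb Q$. The conditional law of the sample is at most $1/m_t$ times the data law. Since $\psi_t$ vanishes off mistakes, $\mathbb E_t\psi_t=\Psi(u_t)/m_t$.

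Take $A$ from Lemma 4. Using (4), (15), (16) and Lemma 1, we bound the three terms of (11):

$$\begin{aligned}\mathbb E_t\langle a_t,Au_t\rangle&\le\Psi(Au_t)/m_t\le b(\varrho)\,\mathbb E_t\psi_t,\\ \tfrac12\mathbb E_t\langle a_t,Aa_t\rangle&\ge\mathbb E_tU_t-\varepsilon(\varrho)/q,\\ \theta_t\langle u_t,Au_t\rangle&\le K\zeta'+KK'\vartheta^{1/2}\,\mathbb E_t\psi_t .\end{aligned}$$

Here $\varepsilon(\varrho)$ is the mean of $1-e^{-(1-\varrho)|x|^2}$ under the data law, which tends to zero as $\varrho\uparrow1$. The constant $K$ does not depend on $\varrho$ or $\zeta'$. Substituting into (11),

$$\big(b(\varrho)+KK'\vartheta^{1/2}\big)\,\mathbb E_{t_0}\overline\psi\ \ge\ \mathbb E_{t_0}\overline U-\varepsilon(\varrho)/q-K\zeta'-\mathcal O(\vartheta^{1/4}).$$

Recall that $\overline\psi\le K$ by (12). Choose $\varrho$ close to $1$, then $\zeta'$ small, and then $\vartheta_0$ small. ∎

### A. Stability Results

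The preceding lemmas determine the drift of the multiplier. For a block, write $\Lambda=\log(s_{t_0+n}/s_{t_0})$ and $\Delta=n\eta^2\le2\vartheta^{3/4}$.

**Lemma 6.** *Every block satisfies $|\Lambda|\le K\Delta$. For every $\zeta>0$ there are $S\ge2$ and $\vartheta_0>0$ such that, when $\vartheta\le\vartheta_0$,*

$$\big|\mathbb E^{\mathbb P}_{t_0}\Lambda-(\delta_\star-\delta)\Delta\big|\le\zeta\Delta\quad\text{if }s_{t_0}\ge S,\tag{18}$$

$$\mathbb E^{\mathbb Q}_{t_0}\Lambda\ge(1-\delta-\zeta)\Delta\quad\text{if }s_{t_0}\ge s_\circ.\tag{19}$$

*Proof:* By (8), $\Lambda/\Delta=\overline{(H-\gamma)/s}-\delta+\mathcal O(\vartheta)$, which is bounded by (12). If $s_{t_0}\ge S$, then (12) also gives

$$\overline\psi-2/S\le\overline{(H-\gamma)/s}\le\overline U+2/S+\mathcal O(\vartheta^{1/4}).$$

Lemmas 3 and 5 now imply (18). Under $\mathbb Q$, every round has $U_t=1$ and $(H_t-\gamma)/s_t\ge\psi_t$, so Lemma 5 implies (19). ∎

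We can now state the main result.

**Theorem 1.** *Let $(f_t,\mu_t)$ be generated by (5) with $B=\infty$.*

*(i) If $\delta>\delta_\star$, then for all sufficiently small $\eta$,*

$$\sup_{t\ge0}\ \mathbb E\big[\eta^2\mu_t^2+\eta\|f_t\|^2\big]\le K.$$

*(ii) If $0\le\delta<\delta_\star$, then for every $\zeta>0$ and all sufficiently small $\eta$, almost surely*

$$\limsup_{t\to\infty}\Big|\frac{\log\mu_t}{\eta^2t}-(\delta_\star-\delta)\Big|\le\zeta,\tag{20}$$

*and the cumulative violation $\sum_{t<N}G(f_t)$ grows exponentially in $N$. Moreover, with probability tending to one as $\eta\to0$, we have $\eta\mu_t\ge1$ for all $t\ge e^{K/\eta^2}$.*

*Proof:* Here $n=\lceil\eta^{-5/4}\rceil$ is fixed, and we observe the process at times $kn$. Apply Lemma 6 with $\zeta\le|\delta_\star-\delta|/2$, which loses no generality.

For (i), let $V_k=\max\{s_{kn},1\}^2$. There are three cases.

- If $s_{kn}\ge S$, then $\mathbb E_{kn}V_{k+1}\le(1+2\mathbb E_{kn}\Lambda+K\Delta^2)V_k\le(1-c\Delta)V_k$.
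- If $s_\circ\le s_{kn}<S$, then $V_{k+1}\le V_k+K\Delta$.
- If $s_{kn}<s_\circ$, then $s_t$ stays below $1$ for the next $n$ rounds, so $V_{k+1}=V_k=1$. Indeed, by Lemma 1 its increments below $1$ are at most $K\eta^{3/2}$.

In all cases, $\mathbb E_{kn}V_{k+1}\le(1-c\Delta)V_k+K\Delta$. Hence $\sup_k\mathbb EV_k\le K$. Between observation times $s_t^2\le4V_k$, and Lemma 1 bounds $\|f_t\|$. This proves (i).

We prove (ii) in three steps.

*Large multipliers stay large.* For a block starting at or above $S$, and for $0\le\beta\le c/\Delta$ with $c$ small, (18) gives

$$\mathbb E_{t_0}e^{-\beta\Lambda}\le1-\beta\,\mathbb E_{t_0}\Lambda+K\beta^2\Delta^2\le1.\tag{21}$$

Thus $s_{kn}^{-c/\Delta}$, stopped when $s_{kn}<S$, is a nonnegative supermartingale. Starting from $s_{kn}\ge2S$, the probability of ever observing a value below $S$ is at most $2^{-c/\Delta}\le1/2$.

*Large multipliers are reached.* Start from any state at an observation time, and use the law $\mathbb Q$. Since $H_t\ge1$ and $\delta<1$,

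$$s_{t+1}\ge(1-\eta^2)s_t+2\eta^2s_\circ .$$

After $\lceil\eta^{-2}\rceil$ rounds, $s_t$ therefore stays above $s_\circ$. From then on, (19) makes $\log s_t-c\eta^2t$ a submartingale along block endpoints. Also, $\log s_t$ changes by at most $1$ per block.

By optional stopping, the expected time to observe $s_{kn}\ge2S$ is at most $K\eta^{-2}$. By Markov's inequality, this happens with $\mathbb Q$-probability at least $1/2$ within $N_0$ rounds, for a multiple $N_0$ of $n$ of order $\eta^{-2}$. By (17), the same event has $\mathbb P$-probability at least $q^{N_0}/2$.

*Divergence and its rate.* Let $E$ be the event that $s_{kn}\ge S$ for all large $k$. The first two steps give $\mathbb P(E\mid\mathcal F_{kn})\ge q^{N_0}/4$ for every $k$. Lévy's zero-one law then gives $\mathbb P(E)=1$.

The centered increments $\Lambda-\mathbb E_{kn}\Lambda$, taken as zero when $s_{kn}<S$, are bounded martingale differences. Their strong law, together with (18) and Lemma 1, proves (20).

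For the violation, set $\Gamma_t=\sum_{j\le t}\mathbb E_jH_j=\sum_{j\le t}(G(f_j)+\gamma)$. The nonnegative variable $J=\sum_tH_t/(1+\Gamma_t)^2$ satisfies

$$\mathbb EJ=\mathbb E\sum_t\frac{\Gamma_t-\Gamma_{t-1}}{(1+\Gamma_t)^2}\le1,$$

so it is almost surely finite. Since $\mu_N\le\eta\sum_{t<N}H_t\le\eta J(1+\Gamma_{N-1})^2$, the sequence $\Gamma_N$ grows exponentially. So does the cumulative violation.

Finally, make $\lceil q^{-2N_0}\rceil$ consecutive attempts of length $N_0$ to reach $2S$. They take at most $e^{K/\eta^2}$ rounds, and one succeeds with probability tending to one. Afterwards, $s_t\ge S/2\ge1$ forever with probability at least $1-2^{-c/\Delta}$, which also tends to one. ∎

Theorem 1 shows that boundedness of the iterates, which is Assumption 5 in [1], fails almost surely below the threshold unless it is enforced. Enforcing it does not remove the instability.

**Corollary 1.** *Let $0<\delta<\delta_\star$. There are constants $c_0,c,B_0>0$ such that the following holds for all finite $B\ge B_0$ and all sufficiently small $\eta$. Put $L=c_0B$ and $N=\lceil e^{c/\eta^2}\rceil$. Almost surely, $s_t\ge L$ infinitely often. From any stopping time $t_1$ with $s_{t_1}\ge L$, with conditional probability at least $1-e^{-c/\eta^2}$,*

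$$\frac1N\sum_{t=t_1}^{t_1+N-1}(H_t-\gamma)\ge\frac{\delta L}{8}.$$

*Proof:* Take $S,\vartheta_0$ from Lemma 6 with $\zeta=(\delta_\star-\delta)/2$. Set $c_0=\sqrt{\vartheta_0}$ and $B_0=2S/c_0$. Every block starting in $[s_\circ,L]$ then has $\vartheta\le\vartheta_0$.

The submartingale argument under $\mathbb Q$ applies to consecutive blocks of variable length. With (17), it shows that $L$ is reached from any state within a fixed time, with probability bounded below. Hence $L$ is reached infinitely often.

When $s_t$ drops below $L$, it is still at least $3L/4$. Start consecutive blocks there, and continue until an endpoint leaves $[L/2,L)$. These blocks have $\vartheta\ge\vartheta_0/4$, so $n\le K$ and $\Delta\le K\eta^2$. By (21), the exit is downward with probability at most $(2/3)^{c'/\eta^2}$, for a constant $c'>0$.

At most $N$ such excursions begin in $N$ rounds. For small $c$, a union bound shows that $s_t\ge L/4$ throughout, with probability at least $1-e^{-c/\eta^2}$. On this event the dual projection is inactive, and summing (6) gives

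$$\sum_{t=t_1}^{t_1+N-1}(H_t-\gamma)\ge N\delta L/4-s_{t_1}/\eta^2 .$$

Since $H_t\le1+\sqrt2B$, induction in (6) gives $s_{t_1}\le(1+\sqrt2B)/\delta\le KL$. The claim follows because $N\eta^2\to\infty$. ∎

### B. Accuracy Results

We next show that the time scale in Theorem 1(ii) is sharp, and that twice the critical damping suffices for permanent accuracy. The proof uses exponential drift, following [13] and [5]. The data-dependent condition comes from comparing $f_t$ with a function that moves with the multiplier.

**Theorem 2.** *Let $B=\infty$. There are constants $c,K>0$ such that the following holds for all sufficiently small $\eta$. Suppose that either*

*(a) $\delta\ge0$ is arbitrary, $\tau=\min\{t:\eta\mu_t\ge\xi/2\}$, and $N\le e^{c/\eta^2}$; or*

*(b) $\delta>H^*$, $\tau=\infty$, and $N$ is arbitrary.*

*Then $\mathbb P(\tau\le N)\le e^{-c/\eta^2}$, and*

$$\mathbb E\sum_{t<N\wedge\tau}\big[R(f_t)-R(f^*)\big]\le K\Big(\frac1\eta+\eta N\Big),\qquad\mathbb E\Big[\sum_{t<N\wedge\tau}G(f_t)\Big]_+\le K\Big(\frac1\eta+\eta N\Big).\tag{22}$$

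*Proof:* In case (a), take $h=0$. In case (b), fix $h$ with $\mathbb E\,H(h(x),y)<\delta$. Define

$$v_t=f_t-f^\circ-s_th,\qquad D_t=\|v_t\|,\qquad Y_t=(1+D_t^2+\mu_t^2)^{1/2},$$

$$\Xi_t=H(f^\circ(x_t),y_t)-\gamma+s_t\big(H(h(x_t),y_t)-\delta\big).$$

In both cases there is $c_1>0$ such that, for $t<\tau$, we have $|\Xi_t|\le K(1+s_t)$ and $\mathbb E_t\Xi_t\le-c_1(1+s_t)$.

By (6), $v_{t+1}=(1-\eta\lambda)v_t-s_ta_t+w_t$, where

$$w_t=d_t-\eta\lambda(f^\circ+s_th)-(s_{t+1}-s_t)h,\qquad\|w_t\|\le K\eta(1+s_t)+K\eta^2D_t .$$

Expanding the squares and using Young's inequality gives

$$\begin{aligned}D_{t+1}^2&\le(1-\tfrac32\eta\lambda)D_t^2-2s_t\langle a_t,v_t\rangle+2s_t^2U_t+K\eta(1+s_t)^2,\\ \mu_{t+1}^2&\le\mu_t^2+2s_t(H_t-\gamma-\delta s_t)+K\eta^2(1+s_t+D_t)^2.\end{aligned}$$

By (4), $-\langle a_t,v_t\rangle+s_tU_t+H_t-\gamma-\delta s_t\le\Xi_t$. Adding the two estimates,

$$\begin{aligned}Y_{t+1}^2-Y_t^2&\le\eta\big[2\mu_t\Xi_t-\lambda D_t^2+K(1+s_t)^2\big]\\&\le2\eta\big[\mu_t\Xi_t-c_1(1+s_t)D_t+K(1+s_t)^2\big].\end{aligned}$$

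The quantity $Z_t=\eta^{-1}\log(1+\eta Y_t)$ is increasing and concave in $Y_t^2$. Hence $Z_{t+1}\le Z_t+\eta\beta_t$, where

$$\beta_t=\frac{1+s_t}{1+\eta Y_t}\cdot\frac{\mu_t\Xi_t/(1+s_t)-c_1D_t+K(1+s_t)}{Y_t}.$$

The first factor lies in $[1/2,1]$, because $s_t\le\eta Y_t$ and, by Lemma 1, $\eta D_t\le K\sqrt\eta(1+s_t)$. For $t<\tau$, the second factor is bounded and has conditional mean at most $-c_1+K/Y_t+K\eta$. Since $Z_t\le Y_t$, we get $\mathbb E_t\beta_t\le-c_1/4$ whenever $Z_t$ exceeds a constant.

For a small constant $c_2$, the process $V_t=e^{c_2Z_t/\eta}$ therefore satisfies $\mathbb E_tV_{t+1}\le(1-c)V_t+e^{K/\eta}$ on $\{t<\tau\}$. Iterating gives the first bound below. The second follows from $Y_t\le e^{Z_t}$ and Jensen's inequality:

$$\mathbb E\big[V_t\mathbb 1\{t\le\tau\}\big]\le e^{K/\eta},\qquad\mathbb E\big[Y_t^2\mathbb 1\{t\le\tau\}\big]\le K.\tag{23}$$

In case (a), $\eta Y_\tau\ge\xi/2$, so (23) gives $\mathbb P(\tau=t)\le e^{-2c/\eta^2}$ for a suitable $c$. Summing over $t$ proves the probability bound. By Cauchy–Schwarz, in both cases,

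$$\mathbb E\mu_{N\wedge\tau}\le K+K\sum_{t<N}\mathbb P(\tau=t)^{1/2}\le K.$$

For the objective, use convexity, $G(f^*)\le0$, $\epsilon=P\eta^2$ and $\|f_t\|\le KY_t$ in (5). They give the usual one-step estimate

$$\mathbb E_t\big[\|f_{t+1}-f^*\|^2+\mu_{t+1}^2\big]\le\|f_t-f^*\|^2+\mu_t^2-2\eta\big[R(f_t)-R(f^*)\big]+K\eta^2Y_t^2 .$$

Summing over $t<N\wedge\tau$ and applying (23) proves the first part of (22).

For the constraint, the dual update gives

$$\sum_{t<N\wedge\tau}(H_t-\gamma)\le\frac{\mu_{N\wedge\tau}}\eta+\eta\delta\sum_{t<N\wedge\tau}\mu_t .$$

The right side is nonnegative and has mean at most $K(1/\eta+\eta N)$. The left side differs from $\sum_{t<N\wedge\tau}G(f_t)$ by a martingale whose second moment is at most $KN$, by (23). Since $\sqrt N\le1/\eta+\eta N$, the second part follows. ∎

For $\eta=1/\sqrt T$ and $N=T$, both bounds in (22) are $\mathcal O(\sqrt T)$, even with $\delta=0$. A run of that length is thus exponentially unlikely to reveal the instability. Below the threshold, Theorems 1 and 2 together place its onset at $\exp(\Theta(T))$ rounds.

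By (3), case (b) covers every $\delta>2\delta_\star$. It also covers $\delta=\gamma$, since strict feasibility means $H^*<\gamma$. Setting the dual regularizer equal to the constraint tolerance therefore gives permanent accuracy without knowledge of the data distribution.

## V. Examples

Changes of variables extend Theorem 1 to other constraints.

**Example 2.** *Weighted and repeated constraints:* Replace the sampled constraint by $w(H-\gamma)$ with $w>0$. The iteration becomes (5) with step-size $w\eta$, dual coefficient $\delta/w^2$ and objective $R/w$. Its threshold is therefore $w^2\delta_\star$. Imposing $m$ copies of the constraint is equivalent to taking $w=\sqrt m$, and gives the threshold $m\delta_\star$.

The sufficient conditions in [1], [3], [4] scale with the number of constraints times their squared Lipschitz constant. For stability over an infinite horizon, this scaling is thus necessary.

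**Example 3.** *CVaR at a fixed level:* For a fixed $z\in[0,1)$, the constraint

$$z+(1-\alpha)^{-1}\,\mathbb E\big[H(f(x),y)-z\big]_+\le\gamma$$

guarantees that the CVaR of the hinge loss is at most $\gamma$ [14]. We have $[H(f(x),y)-z]_+=(1-z)H(f(x)/(1-z),y)$. Dividing $f$ and $\mu$ by $1-z$ therefore gives Example 2, with $w=(1-\alpha)^{-1}$ and tolerance $(1-\alpha)(\gamma-z)/(1-z)$.

Whenever this tolerance satisfies Assumption 2, the threshold is $\delta_\star/(1-\alpha)^2$. At $\alpha=0.9$, it is one hundred times the nearest-neighbor error.

## VI. Conclusion

We have determined the dual regularization needed for permanent stability of the hinge-constrained Gaussian-kernel classifier at small constant step-sizes. It equals the nearest-neighbor error of the data. Below this value, we found the exponential growth rate to first order and the order of the logarithm of the onset time. We also showed that a norm bound turns divergence into long periods of infeasibility.

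Three questions remain open. We have not treated $\delta=\delta_\star$. For $\delta_\star<\delta\le H^*$, we prove stability but not permanent $\mathcal O(\eta)$ accuracy. Finally, the divergence proof relies on the dilation in Lemma 4, and we do not know whether the same threshold holds for every universal kernel with $\kappa(x,x)=1$.

## References

[1] A. Koppel, K. Zhang, H. Zhu, and T. Başar, "Projected stochastic primal-dual method for constrained online learning with kernels," *IEEE Transactions on Signal Processing*, vol. 67, no. 10, 2019.

[2] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *Journal of Machine Learning Research*, vol. 20, 2019.

[3] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, pp. 2503–2528, 2012.

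[4] Z. Akhtar, A. S. Bedi, and K. Rajawat, "Conservative stochastic optimization with expectation constraints," arXiv:2008.05758, 2020.

[5] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," in *Advances in Neural Information Processing Systems*, 2017.

[6] M. Castiglioni, A. Celli, and C. Kroer, "Online learning under budget and ROI constraints via weak adaptivity," in *International Conference on Machine Learning*, 2024.

[7] K. Liu, M. Chen, S. Xiong, and Y. Xia, "Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints," arXiv:2609.13925, 2026.

[8] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Transactions on Information Theory*, vol. 13, no. 1, pp. 21–27, 1967.

[9] A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling, "On herding and the perceptron cycling theorem," in *Advances in Neural Information Processing Systems*, 2010.

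[10] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proceedings of the American Mathematical Society*, vol. 26, pp. 229–235, 1970.

[11] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[12] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, vol. 52, no. 10, pp. 4635–4643, 2006.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.

[14] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, pp. 21–42, 2000.
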